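# A Short Proof of Convergence, Targeted Optimality and Safety in the Presence of Memory-Bounded Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent in a repeated game may face copies of itself, agents that react to the last few moves, or agents about which nothing is known. The main theorem of Chakraborty and Stone (2014) says that one learning algorithm can handle all three cases. It converges to a Nash equilibrium in self-play, nearly best responds to memory-bounded agents in a time governed by their true memory size, and nearly attains its security value against anyone. This article gives a short, self-contained proof, with a smaller sample complexity and fewer assumptions. The proof uses a simpler learner, which builds no model of the other agents and instead tries target payoffs in decreasing order. One lemma shows that the learner nearly earns its current target, whoever it plays. A second shows that it is unlikely to abandon an attainable target.

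**Keywords:** Multiagent Learning, Memory-bounded agents, Aspiration levels, Sample complexity

## 1. Introduction

When several agents learn in one environment, the best behavior for each depends on who the others are. Repeated matrix games isolate this difficulty. It is natural to ask of a learner in such a game that it settle down with its own kind, exploit predictable agents, and protect itself from the rest.

Chakraborty and Stone (2014), henceforth CS, introduced the algorithm CMLeS to establish the following theorem. *In every repeated matrix game, given a bound $K_{max}$, a single learning algorithm achieves three objectives.*

- **Convergence.** In self-play it converges to a single stage Nash equilibrium, without prior agreement on which one.
- **Targeted optimality.** Against agents of unknown memory size $K\le K_{max}$, its return is within $5\varepsilon$ of the best response, with probability at least $1-4\delta$. Its learning routine needs
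$$O\!\left(\frac{N_KK_{max}^3T^3}{\varepsilon^7}\,\log\frac{K_{max}N_K|A|}{\delta}\,\log^2\frac1\delta\right)\tag{1}$$
steps for this. Here $A$ is the action set, $N_K$ counts the feasible histories of size $K$, and $T$ is a given bound on a mixing time. The time remains polynomial when $(\varepsilon,T)$ is not given.
- **Safety.** Against any agents, its return eventually stays above the security value less a small error, with high probability.

The argument of CS estimates a model for every memory size, selects among the models by statistical tests, and explores with R-max (Brafman and Tennenholtz, 2003), whose analysis it imports. Safety then needs a separate compensation scheme. Our proof is simpler in three ways.

1. It involves no model estimation, model selection or planning. A wrong memory size does little harm, because our bound on its cost is deterministic and assumes nothing about the other agents.
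2. The optimality and the safety of the learning routine are two instances of one inequality.
3. It imports no Reinforcement Learning theorem. The outside tools are Hoeffding's lemma and inequality, Ville's inequality and the Borel–Cantelli lemma.

We simplify the algorithm along with the proof. What we prove is thus the theorem displayed above, and not the correctness of the printed CMLeS pseudocode. Some change to that pseudocode is unavoidable: Appendix A shows that it can play a non-equilibrium joint-policy forever in self-play.

Section 2 fixes the setting. Section 3 presents and analyzes the learning routine, and Section 4 adds self-play. Section 5 compares the guarantees with those of CS, Section 6 discusses related work, and Section 7 concludes.

## 2. Background and Concepts

There are $n\ge2$ agents, each with a finite action set $A$ containing two actions named $0$ and $1$. The game is known and payoffs are scaled to $[0,1]$. The agents move simultaneously, randomize privately and observe all actions.

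At step $t$ our agent plays $a_t$, the others jointly play $b_t$, and our agent receives $r_t=u(a_t,b_t)$. Its *actual return* is $R_t=\frac1t\sum_{\tau\le t}r_\tau$. We extend $u$ linearly to mixed actions. "NE" means a Nash equilibrium of the single stage game.

**DEFINITION 1.** *Security value:* $SV=\max_{x\in\Delta A}\min_b u(x,b)$. We fix a maximizer $x^\circ$, the *safety policy*.

**DEFINITION 2.** *Memory-bounded agents:* The other agents have memory size $K$ if, for $t>K$, the law of $b_t$ given the past is a fixed function $\pi_o(s)$ of the list $s$ of the last $K$ joint-actions. The set of lists that can occur under some behavior of our agent is $\mathcal H_K$, and $N_K=|\mathcal H_K|$.

Let $s\circ(a,b)$ be the list obtained by appending $(a,b)$ to $s$ and deleting the oldest entry. Memory-bounded agents induce a Markov Decision Process (MDP) on $\mathcal H_K$, in which action $a$ leads from $s$ to $s\circ(a,b)$ with $b\sim\pi_o(s)$. As in CS, this MDP is assumed to be unichain. Let $U^*$ be its optimal long-run average payoff and $\pi:\mathcal H_K\to A$ an optimal policy. Let $W_j(s)$ be the expected total payoff of $j$ steps of $\pi$ from $s$.

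**DEFINITION 3.** *$\varepsilon$-return mixing time:* This is the least $j_0\ge1$ such that $|W_j(s)/j-U^*|\le\varepsilon$ for all $j\ge j_0$ and all $s$.

Whenever the other agents are memory-bounded, $T$ denotes an integer at least this large. We use only the consequence
$$W_T(s)/T\ \ge\ U^*-\varepsilon\qquad\text{for all }s\in\mathcal H_K.\tag{2}$$

We need two standard facts. The second is the regret bound for exponential weights (Freund and Schapire, 1997).

**LEMMA 2.1.** *Let $C,\gamma,z>0$ and $\eta=2\gamma/C^2$.*

*(a) Let $(X_t)$ be an adapted process in which some steps are marked, the marking of each step being determined by its past. Suppose that at a marked step, given the past, $X_t$ has mean at least $\gamma$ and lies in an interval of length $2C$. Then the running sum of the marked $X_t$ ever falls below $-z$ with probability at most $e^{-\eta z}$.*

*(b) Let $d_1,\dots,d_m\in\mathbb R^A$, each with entries in an interval of length $2C$. Put $S_l=d_1+\dots+d_l$. Let $\bar d_l$ be the mean of $d_l(a)$ when $a$ has probability proportional to $e^{\eta S_{l-1}(a)}$. Then*
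$$\sum_{l=1}^m(\bar d_l+\gamma)\ \ge\ \max_aS_m(a)-\frac{\ln|A|}{\eta}.$$

PROOF: Hoeffding's lemma says that $\mathbb Ee^{\lambda(X-\mathbb EX)}\le e^{\lambda^2C^2/2}$ when $X$ lies in an interval of length $2C$. Hence $\mathbb Ee^{\pm\eta X}\le e^{\eta(\pm\mathbb EX+\gamma)}$.

In (a), the process $\exp(-\eta\cdot\text{running sum})$ is therefore a nonnegative supermartingale starting at $1$. By Ville's inequality it ever reaches $e^{\eta z}$ with probability at most $e^{-\eta z}$.

In (b), the sum $\sum_ae^{\eta S_l(a)}$ starts at $|A|$ and is multiplied by at most $e^{\eta(\bar d_l+\gamma)}$ at step $l$. Its final value is at least $e^{\eta\max_aS_m(a)}$. Take logarithms. □

## 3. Aspiration Learning with Safety (ALeS)

This section presents ALeS, the routine that achieves targeted optimality and safety.

### 3.1. Inputs to ALeS

The inputs are $K_{max}$, $\delta\in(0,1)$ and, optionally, a pair $(\varepsilon,T)$ with $\varepsilon\in(0,1)$. If the pair is omitted, the results below hold for every $\varepsilon\in(0,1)$ and every $T$ satisfying (2).

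ALeS works in runs $i=1,2,\dots$. Run $i$ uses a guess $M_i=2^i$ for the number of states, an accuracy $\gamma_i$ and a ceiling $C_i$, where
$$(\gamma_i,C_i)=\begin{cases}(1/\lceil8/\varepsilon\rceil,\ T)&\text{if $(\varepsilon,T)$ is given,}\\ (2^{-i-3},\ 2^i)&\text{otherwise.}\end{cases}$$
These determine a learning rate, a threshold, a loss budget and a starting time:
$$\eta_i=\frac{2\gamma_i}{C_i^2},\qquad z_i=\frac1{\eta_i}\ln\frac{4^i|A|}{\delta},\qquad D_i=\frac{4(K_{max}+1)M_iC_iz_i}{\gamma_i^2},\qquad t_i=\Big\lceil\frac{D_i}{\gamma_i}\Big\rceil .$$
In both cases $1/\gamma_i$ is an integer, $\gamma_i$ never increases, and
$$z_i\ge C_i^2/\gamma_i\ge8C_i,\qquad e^{-\eta_iz_i}\le\frac{\delta}{2\cdot4^i},\qquad D_{i+1}\ge2D_i.\tag{3}$$

Run $i$ occupies the steps $t_i<t\le t_{i+1}$. The first $t_1$ steps are reserved for Section 4, and this section's results hold conditionally on whatever happens in them. We omit the index $i$ when discussing a single run.

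### 3.2. High level idea behind ALeS

A call PURSUE$(k,g)$ tries to earn $g$ per step while treating the last $k$ joint-actions as the state. It returns when it gives up. ALeS lowers $g$ only after every memory size has given up.

```
Algorithm 1: ALeS, run i (cut off after step t_{i+1})
1  for g = 1, 1−γ, 1−2γ, ..., as long as g > SV do
2      for k = 0, ..., K_max do
3          PURSUE(k, g)
4  play the safety policy for the rest of the run
```

The *aspiration* $g_t$ at step $t$ is the current value of $g$, or $SV$ during Line 4. Thus $g_t\ge SV$ always. We show that the return keeps up with the aspiration against any agents, and that the aspiration stays near or above $U^*$ against memory-bounded ones.

### 3.3. The PURSUE algorithm

PURSUE keeps a value $V(s)$ for each state. It scores an action by its payoff in excess of $g$ plus the change of value it would cause. Since $b_t$ is observed, every action can be scored at every step. A state loses value when all its actions have scored badly.

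```
Algorithm 2: PURSUE(k, g)
1  V(s) ← C and S(s,a) ← 0, for all histories s of size k and all a
2  repeat
3      s ← the last k joint-actions
4      if s is the (M+1)-th distinct state met in this call then return
5      play a with probability proportional to exp(η S(s,a)); observe b
6      for every a in A do
7          d(a) ← u(a,b) − g + V(s∘(a,b)) − V(s)
8          S(s,a) ← S(s,a) + d(a)
9      if max_a S(s,a) < −z then V(s) ← V(s) − γ and S(s,·) ← 0
10 until V(s) = 0
```

Write $s_t$, $V_t$ and $d_t$ for the quantities in Line 7 at step $t$. Values stay in $[0,C]$. Hence the numbers that Line 7 can produce at a given step, over all $a$ and $b$, are at least $-2C$ and lie in one interval of length $2C$.

Let $\bar d_t$ be the mean of $d_t(a)$ under the mixed action of Line 5. Let $\xi_t=d_t(a_t)-\bar d_t$ be the noise due to our own randomization.

**LEMMA 3.1.** *Whatever the other agents do, every initial segment of a call PURSUE$(k,g)$ satisfies*
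$$\sum_t(r_t-g-\xi_t+\gamma)\ \ge\ -3MCz/\gamma .$$

PROOF: Group the visits to each state $s$ into *epochs*, one for each value taken by $V(s)$. There are at most $MC/\gamma$ epochs in all.

Before any visit to $s$, some score $S(s,a)$ is at least $-z$. After Line 8 that score is at least $-z-2C$. Since $\ln|A|/\eta\le z$, Lemma 2.1(b) gives $\sum(\bar d_t+\gamma)\ge-2z-2C$ over each epoch, finished or not.

Next, $d_t(a_t)=r_t-g+V_t(s_{t+1})-V_t(s_t)$. Replacing each $V_t(s_{t+1})$ by its value after Line 9 lowers the sum by at most $MC$, the total of all possible decrements. The value terms then telescope to a final value minus $C$, which is at most $0$. So $\sum d_t(a_t)\le\sum(r_t-g)+MC$.

Combining the two estimates and using (3),
$$\sum_t(r_t-g-\xi_t+\gamma)\ \ge\ \sum_t(\bar d_t+\gamma)-MC\ \ge\ -\frac{MC}{\gamma}(2z+2C+\gamma)\ \ge\ -\frac{3MCz}{\gamma}.\qquad\square$$

**LEMMA 3.2.** *Suppose the other agents have memory size $K$. If $M\ge N_K$, $C\ge T$ and $g\le U^*-\varepsilon-2\gamma$, then a call PURSUE$(K,g)$ returns with probability at most $N_Ke^{-\eta z}$.*

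PROOF: Define $h=1+\frac1T\sum_{j=0}^{T-1}W_j$ on $\mathcal H_K$, so that $1\le h\le T\le C$. Averaging the recursion $W_{j+1}(s)=\mathbb E[u(\pi(s),b)+W_j(s\circ(\pi(s),b))]$ over $j<T$ and using (2) gives
$$\mathbb E_{b\sim\pi_o(s)}\big[u(\pi(s),b)+h(s\circ(\pi(s),b))\big]-h(s)=\frac{W_T(s)}{T}\ \ge\ g+2\gamma .\tag{4}$$
Line 4 never fires, because $M\ge N_K$. So the call can return only if the inequality $V\ge h$ on $\mathcal H_K$, which holds initially, is broken.

Fix $s\in\mathcal H_K$. Mark the visits to $s$ at which $V\ge h$ still holds everywhere and $V(s)<h(s)+\gamma$. By (4), at a marked visit $d_t(\pi(s))$ has conditional mean at least $\gamma$.

Suppose $V\ge h$ is first broken at $s$. Values fall in steps of $\gamma$, so the marked visits are exactly those of the epoch of $s$ that has just ended. The sum of $d_t(\pi(s))$ over them is the score $S(s,\pi(s))$, which Line 9 has just found to be below $-z$. By Lemma 2.1(a) this has probability at most $e^{-\eta z}$. A union bound over $s$ finishes the proof. □

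### 3.4. Achieving safety and targeted optimality

**LEMMA 3.3.** *Against any agents, with probability at least $1-\delta/6$, the following holds for all $i$ and all $G\le1$. If $g_t\ge G$ for all $t>t_i$, then*
$$R_t\ge G-5\gamma_i\qquad\text{for all }t\ge t_i/\gamma_i .$$

PROOF: On steps of the safety policy put $\xi_t=r_t-u(x^\circ,b_t)$, so that $r_t-g_t-\xi_t\ge0$ there.

At every step, given the earlier play and $b_t$, the noise $\xi_t$ has mean zero and lies in an interval of length $2C$. Apply Lemma 2.1(a) to $\xi_t+\gamma$ in each run, counting $b_t$ as part of the past of step $t$. Except with probability $\sum_j\delta/(2\cdot4^j)=\delta/6$, every initial segment of every run $j$ satisfies $\sum(\xi_t+\gamma_j)\ge-z_j$.

Run $j$ makes at most $(K_{max}+1)/\gamma_j$ calls. Adding Lemma 3.1 over these calls, every initial segment of the run satisfies
$$\sum_t(r_t-g_t+2\gamma_j)\ \ge\ -\frac{3(K_{max}+1)M_jC_jz_j}{\gamma_j^2}-z_j\ \ge\ -D_j .$$

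Now let $t\ge t_i/\gamma_i$ lie in run $j\ge i$. By (3), $D_i+\dots+D_j\le2D_j\le2\gamma_jt_j\le2\gamma_it$. Hence
$$tR_t\ \ge\ G(t-t_i)-4\gamma_it\ \ge\ (G-5\gamma_i)t.\qquad\square$$

Taking $G=SV$ shows that ALeS is safe. Taking $G$ near $U^*$ gives its sample complexity.

**LEMMA 3.4.** *Against agents of memory size $K\le K_{max}$, with probability at least $1-2\delta/3$, ALeS has $R_t\ge U^*-2\varepsilon$ for all $t\ge t^*$. If $(\varepsilon,T)$ is given, then*
$$t^*=O\!\left(\frac{(K_{max}+1)N_KT^3}{\varepsilon^5}\log\frac{N_K|A|}{\delta}\right).\tag{5}$$
*Otherwise $t^*=O\big((K_{max}+1)Q^9\log(Q|A|/\delta)\big)$, where $Q=\max(N_K,T,1/\varepsilon)$.*

PROOF: Let $i$ be the first run with $M_i\ge N_K$, $C_i\ge T$ and $\gamma_i\le\varepsilon/8$.

In a run $j\ge i$, let $g$ be the largest multiple of $\gamma_j$ that is at most $U^*-\varepsilon-2\gamma_j$. The aspiration can fall below $g$ only if PURSUE$(K,g)$ is called and returns. By Lemma 3.2 and (3), this has probability at most $\delta/2^{j+1}$.

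So, except with probability $\delta/2$, we have $g_t\ge U^*-\varepsilon-3\gamma_i$ for all $t>t_i$. On the event of Lemma 3.3 it follows that $R_t\ge U^*-\varepsilon-8\gamma_i\ge U^*-2\varepsilon$ from step
$$t^*=t_i/\gamma_i=O\big((K_{max}+1)M_iC_i^3\gamma_i^{-5}\log(M_i|A|/\delta)\big)$$
onwards. Finally, $M_i\le2N_K$ if $(\varepsilon,T)$ is given, and $2^i\le2Q$ otherwise. □

## 4. Convergence with Aspiration Learning and Safety (CALeS)

As in CS, agents in self-play share their inputs, and each makes its own calls to a randomized NE solver. Different agents may therefore hold different equilibria. We need only that the calls are independent and that, with some fixed probability $q>0$, the agents' own components of their draws together form a NE. This holds when each agent chooses at random among finitely many equilibria, as in CS.

```
Algorithm 3: CALeS
1  for t = 1, ..., t_1 do play 1 if K_max + 2 divides t, and 0 otherwise
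2  if any agent departed from this sequence then follow ALeS forever
3  draw a NE
4  for j = 1, 2, ... do
5      trial: play own component of the drawn NE for j³ steps
6      vote:  play 0 if, for every a, the average of u(a,b_t) − r_t
              over this trial is at most 1/j; otherwise play 1
7      if any agent's vote is not 0 then
8          rest: play the safety policy for j⁴ steps
9          draw a new NE
```

**Lines 1–2** send a signal that memory-bounded agents are unlikely to imitate. The idea is taken from CS. We send the signal once, at the start.

**Lines 3–9** search for a common equilibrium. A trial is *accepted* if all votes are $0$, and *rejected* otherwise. Votes are public, so copies of CALeS stay synchronized.

### Theoretical underpinnings

The next three theorems together make up the main theorem.

**THEOREM 4.1 (Convergence).** *In self-play, with probability 1, the CALeS agents follow one fixed NE from some step onwards, except at the vote steps of Line 6, which have density zero.*

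The vote steps can also be removed, as we show after Theorem 4.3.

PROOF: All agents reach Line 3. Given the history before trial $j$, the differences $u(a,b_t)-r_t$ in that trial are i.i.d. in $[-1,1]$. Their mean is the agent's gain from deviating to $a$. By Hoeffding's inequality, their average misses this mean by more than $1/j$ with probability at most $2e^{-j/2}$. By Borel–Cantelli, almost surely all $n|A|$ averages are within $1/j$ of their means in all sufficiently late trials.

In those trials a NE is never rejected, while a joint-policy from which some agent can gain $c>0$ is rejected once $2/j<c$. So either a NE is kept forever, or there are infinitely many draws of which only finitely many form a NE. The latter has probability zero, since $q>0$. □

**THEOREM 4.2 (Targeted optimality).** *Against agents of memory size $K\le K_{max}$, with probability at least $1-\delta$, CALeS has $R_t\ge U^*-2\varepsilon$ for all $t\ge t^*$, with $t^*$ as in Lemma 3.4.*

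PROOF: In each period of the signal, the last two steps are both preceded by $K_{max}$ all-zero joint-actions. To follow the signal, the other agents must answer this same history first with all zeros and then with all ones. They do so with conditional probability at most $\max_pp(1-p)=1/4$.

The signal contains at least $z_1\ge\ln(8/\delta)$ full periods. So ALeS is started except with probability $\delta/8$, and Lemma 3.4 applies. □

**THEOREM 4.3 (Safety).** *Let $i$ be the first run with $\gamma_i\le\varepsilon/8$. There is an absolute constant $c_0\ge1$ such that, against any agents, with probability at least $1-\delta$, CALeS has $R_t\ge SV-\varepsilon$ for all $t\ge c_0t_i/\gamma_i$.*

PROOF: Condition on the first $t_1$ steps. If ALeS is started, apply Lemma 3.3 with $G=SV$. Otherwise we bound the shortfall $\sum_{\tau\le t}(SV-r_\tau)$ in four parts.

- The signal costs at most $t_1\le\gamma_it$.
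- For the rests, apply Lemma 2.1(a) to $r_\tau-SV+\gamma_i$ with the parameters of run $i$. Except with probability $\delta$, they cost at most $\gamma_it+z_i\le2\gamma_it$, for all $t$ under consideration at once.
- An accepted trial $j$ costs at most $j^2$, because some action averages at least as much against the observed $b_\tau$ as $x^\circ$ does. Only $O(t^{1/4})$ trials have begun. So the accepted trials, the votes and the latest trial together cost $O(t^{3/4})$.
- Every other trial was followed by a complete rest. Those with $j\le t^{1/5}$ last at most $t^{4/5}$ steps in all. Each of the others lasts at most $t^{-1/5}$ times as long as its rest, which adds at most $t^{4/5}$.

The total is at most $3\gamma_it+O(t^{4/5})$. Since $t_i/\gamma_i\ge z_i/\gamma_i^4\ge\gamma_i^{-5}$, this is at most $4\gamma_it$ when $c_0$ is large enough. □

### Removing the vote steps

To have the NE played at *every* late step, a satisfied agent must be able to vote without leaving it. In the final form of CALeS, the agents therefore reach their verdict silently. The game is known and actions are public, so each agent can compute everyone's vote from the trial itself. We delete Line 6 and replace Line 7 by

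```
7'  if, for some agent and some action a, that agent's average gain from
    replacing its actions in this trial by a exceeds 1/j then
```

In self-play, Line 7' accepts and rejects by the same criterion as the vote. Against arbitrary agents, an accepted trial still passes our own agent's test. The three proofs use nothing else about Lines 6–7, so they apply unchanged, now with no vote steps. We obtain the main theorem.

**THEOREM 4.4.** *CALeS with Line 7' has the guarantees of Theorems 4.2 and 4.3. In self-play, with probability 1, it follows one fixed NE at every step from some step onwards.*

## 5. Results

Table I compares Theorem 4.4 with the statements in CS (their Lemma 3.2, Section 3.5, and Theorems 4.1 and 4.2).

*Table I. The guarantees side by side.*

| | CS | This article |
|---|---|---|
| Self-play | NE in the limit | one NE after finitely many steps, almost surely |
| Return against memory size $K$ | $U^*-5\varepsilon$, probability $1-4\delta$ | $U^*-2\varepsilon$, probability $1-\delta$ |
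| Time, $(\varepsilon,T)$ given | (1), for the learning routine | (5), for the whole algorithm |
| Time, $(\varepsilon,T)$ not given | polynomial | polynomial |
| Gap below $U^*$ for suboptimal policies | required by their Assumption 1(2) | not required |
| Memory-bounded agents that play the NE | excluded | included |
| Eventual return against any agents | $SV-2\varepsilon$, high probability | $SV-\varepsilon$, probability $1-\delta$ |

The simplification does not hide an expensive computation. A step of PURSUE takes $O(|A|)$ table operations, and the tables need be stored only at visited states.

## 6. Related Work

The closest work is that of CS and its conference version (Chakraborty and Stone, 2010). The theorem, the signal and the use of restarts for unknown parameters are theirs. They build on the criteria of Powers and Shoham (2005) and on AWESOME (Conitzer and Sandholm, 2007). We know of no other proof of the three guarantees together. Recent work on adaptive opponents, such as Liu et al. (2026), studies different benchmarks.

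Learning with an unknown memory size is a case of selecting a state representation (Maillard et al., 2011, 2013; Ortner et al., 2019). That line of work already keeps a representation for as long as it pays, without testing whether it is correct. Its proofs rest on the analysis of UCRL2, its bounds involve the diameter of the MDP, and it does not address safety or self-play.

The ingredients of ALeS have their own histories. Aspiration levels go back to Simon (1955), and Hajiabolhassan and Ortner (2023) study learning relative to a given level in MDPs. DiGiovanni and Tewari (2022) play repeated games by moving through a list of sub-algorithms as each misses its target. Running an experts algorithm at each state appears in Even-Dar et al. (2009), and V-learning (Bai et al., 2020) combines a no-regret learner at each state with optimistic values. Counting the decrements of an optimistic table is the device of Delayed Q-learning (Strehl et al., 2006). The function $h$ is a finite-horizon form of the usual bias function (Puterman, 1994).

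The trials of Section 4 are a form of regret testing (Foster and Young, 2006; Germano and Lugosi, 2007), made easy by the solver and the common verdict. Our contribution is to combine these ideas so that the quantitative part of the theorem reduces to Lemmas 3.1 and 3.2.

## 7. Conclusion and Future Work

Convergence, targeted optimality and safety can be achieved together without identifying the other agents' policy or memory size. It suffices to have a learner that nearly earns its aspiration against anyone and rarely gives up an attainable one.

We have not optimized the exponents. In particular, ALeS discards its tables after every call. Reusing them across aspiration levels might improve the dependence on $\varepsilon$ in (5).

## Appendix

### A. Why the printed CMLeS must be modified

This appendix is not used in the proof. In Algorithm 3 of CS, an agent keeps its equilibrium as long as the empirical frequencies in each phase are within a fixed $\varepsilon$ of it. The length $N_\tau$ of phase $\tau$ grows linearly in $\tau$ (their Equation 6).

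Let $\lambda=\varepsilon/4$. Consider the two-player game in which both agents receive $\lambda$ at $(0,0)$, $1-\lambda$ at $(1,1)$, and $0$ otherwise. It has three equilibria: the two pure ones, and one in which each agent plays $1$ with probability $\lambda$.

With positive probability, the first agent draws $(0,0)$ and the second draws the mixed equilibrium. The resulting joint-policy is not a NE, since the second agent's only best response is $0$.

Nevertheless, both agents' tests pass in any phase in which the second agent plays $1$ with frequency below $\varepsilon/2$. By Hoeffding's inequality, this condition fails in phase $\tau$ with conditional probability at most $e^{-N_\tau\varepsilon^2/8}$. These bounds are less than $1$ and summable, so with positive probability no test ever fails. The safety check never intervenes, because $SV=\lambda(1-\lambda)<\varepsilon$. The agents then follow the same non-equilibrium joint-policy forever.
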